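# The Feedback Gain Needed to Approximate a Topologically Obstructed Safe Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system without equilibria admits no continuous safe closed loop on a compact control barrier function (CBF) safe set of nonzero Euler characteristic. We study what remains of this obstruction when the set may be enlarged by a distance $\varepsilon$, with any change of topology. For two-input control-affine systems whose drift and input fields are pointwise independent, we prove that every static controller needs a Lipschitz gain of order at least $\varepsilon^{-1}\log(1/\varepsilon)$. In dimension three, under a nondegeneracy condition on the boundary, we attain this order with a smooth controller and a strict CBF. The order is therefore exact for the nonholonomic integrator with vertical drift on every smooth convex body. For the same class of three-dimensional systems, a negative Euler characteristic rules out every sufficiently small enlargement, at any gain.

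## I. Introduction

A control barrier function certifies safety by exhibiting a smooth domain that feedback can render invariant [4]. Topology restricts which domains can occur. Following Brockett's condition for stabilization [2], Kvalheim and Koditschek showed that a strictly invariant set of nonzero Euler characteristic forces every small perturbation of the system to have an equilibrium [3]. De Sa and Ames gave a geometric treatment for CBFs, covering non-strict invariance and closed loops without unique solutions [1].

These tests concern one exact set, whereas a specification usually has a tolerance. A handle of size $\varepsilon$ turns a ball into a solid torus, on which the tests are silent. Does the obstruction survive such a change? If it does not, what does evading it cost?

To our knowledge, related work leaves these questions open. Kvalheim [5] and Jongeneel, Scolamiero and Johansson [6] give further qualitative obstructions. The latter also note that the nonholonomic integrator can stabilize a set of Euler characteristic zero. Christopherson and Jafari [7] bound the growth of stabilizing feedback for systems that *satisfy* Brockett's condition. Morin and Samson [8] obtain practical stabilization of systems that violate it, using dynamic feedback.

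In this work, we answer both questions for a class of systems under static feedback. Consider two-input systems whose drift and input fields are pointwise independent. These arise when the nonholonomic examples of [1] are subjected to the perturbations that witness their obstruction. For a compact safe set $\mathcal C$ and small $\varepsilon$, we prove the following.

1. In every dimension, $\chi(\mathcal C)\ne0$ forces a gain of at least $c\,\varepsilon^{-1}\log(1/\varepsilon)$ (Theorem 1).
2. In dimension three, $\chi(\mathcal C)<0$ rules out every continuous controller with a CBF safe set between $\mathcal C$ and its $\varepsilon$-neighborhood (Theorem 2).
3. In dimension three, a gain of $C\varepsilon^{-1}\log(1/\varepsilon)$ suffices if the boundary points where every input leads outward are elliptic in the sense of Definition 3 (Theorem 3).

Section II fixes definitions, and Section III proves three lemmas on orbits. Section IV contains the main results and examples. Section V concludes.

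## II. Preliminaries

### A. Safe Set Geometry

Let $\mathcal M$ be a smooth Riemannian $n$-manifold. A *regular domain* is a properly embedded smooth $n$-dimensional submanifold with boundary. Fix a compact regular domain $\mathcal C$ with boundary $S\neq\emptyset$. Write $\nu$ for the outward unit normal and $d$ for the signed distance to $S$, positive outside $\mathcal C$. Put $\mathcal C_\varepsilon=\{d\le\varepsilon\}$.

Fix $\varepsilon_0>0$ for which the normal exponential map identifies $S\times[-\varepsilon_0,\varepsilon_0]$ with $\{|d|\le\varepsilon_0\}$. Let $\Pi$ be the projection of this collar onto $S$. In normal coordinates centered at $q\in S$,
$$d(x)=\langle\nu_q,x\rangle+O(|x|^2).\tag{1}$$
The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on the system, the metric and $\mathcal C$. Time is denoted by $s$.

### B. Approximate Safety & Gain

For a system $\Sigma$ with dynamics $\dot p=F(p,u)$, $u\in\mathcal U$, a controller $\kappa:\mathcal M\to\mathcal U$ gives the *closed loop* $X_p=F(p,\kappa(p))$. A smooth function $h$ with zero a regular value is a *strict CBF* if, for some extended class $\mathcal K_\infty$ function $\alpha$,
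$$\sup_u dh_pF(p,u)>-\alpha(h(p))\quad\text{on the safe set }\{h\ge0\}.$$

**Definition 1.** Let $0<\varepsilon<\varepsilon_0$. A continuous vector field $X$ is *$\varepsilon$-safe* if it is inward-pointing or tangent at the boundary of some regular domain $\mathcal C'$ with $\mathcal C\subseteq\mathcal C'\subseteq\mathcal C_\varepsilon$. The *gain* of $X$ is
$$G(X)=\max\Big\{\sup_{\mathcal C_{\varepsilon_0}}\|X\|,\ \operatorname*{ess\,sup}_{\mathcal C_{\varepsilon_0}}\|\nabla X\|\Big\},$$
and is infinite if $X$ is not Lipschitz on $\mathcal C_{\varepsilon_0}$. We write $G_\Sigma(\varepsilon)$ for the infimum of $G(X)$ over all $\varepsilon$-safe closed loops.

A continuous closed loop satisfying any of the CBF inequalities of [1] for such a set $\mathcal C'$ is $\varepsilon$-safe. By Nagumo's theorem, an $\varepsilon$-safe field of finite gain has the property
$$\text{trajectories starting in }\mathcal C\text{ remain in }\mathcal C_\varepsilon.\tag{2}$$
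Proposition 2 and Theorem 1 use only (2).

### C. The Euler Characteristic Obstruction

**Proposition 1** ([1, Sec. III]). *If $\chi(\mathcal C)\ne0$, every continuous vector field that is inward-pointing or tangent along $S$ has a zero in $\mathcal C$.*

We use a standard consequence.

**Lemma 1.** *If $\chi(\mathcal C)\neq0$ and $X$ is continuous and nowhere zero on $\mathcal C$, then $X_q$ is a positive multiple of $\nu_q$ for some $q\in S$.*

*Proof.* Otherwise $(1-a)X-a\operatorname{grad}d$ is nonzero on $S$, and hence near $S$, for all $a\in[0,1]$. Taking $a$ to be a cutoff function gives a nowhere zero field equal to $-\nu$ on $S$. This contradicts Proposition 1. ∎

### D. Transverse Systems & Poles

**Definition 2.** A *transverse system* is a system
$$\dot p=X_0+u^1X_1+u^2X_2,\qquad u\in\mathbb R^2,$$
with $X_0,X_1,X_2$ smooth and pointwise linearly independent. We write $D=\operatorname{span}(X_1,X_2)$.

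If $X_1,X_2$ are independent and a smooth perturbation $Z$ is nowhere in $D$, then the perturbed driftless system $u^1X_1+u^2X_2-Z$ is transverse.

**Definition 3.** Let $n=3$. A point $p\in S$ is a *pole* if $D_p=T_pS$ and $X_0|_p$ points outward. A pole is *elliptic* if the $2\times2$ matrix $B_{ij}=(X_iX_jd)(p)$ has positive determinant and is not symmetric.

Any defining function of $S$ may replace $d$ here, since this only multiplies $B$ by a nonzero number. The asymmetry of $B$ says that $[X_1,X_2]_p\notin D_p$.

## III. The Orbits of Vector Fields

### A. Planar Fields without Zeros

The first lemma is a quantitative form of Bendixson's transversal argument [10, Ch. VII].

**Lemma 2.** *Let $V$ be a $\Lambda$-Lipschitz planar field without zeros on the disc $|w|\le10\ell$. Let $w:[0,\tau]\to\mathbb R^2$ be an integral curve with $w(0)=0$ and length $\ell'\le\ell$. Then $|w(\tau)|\ge\ell'e^{-\Lambda\tau}/100$.*

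*Proof.* Put $a=|V(0)|$, $m=\min(\tau,1/\Lambda)$ and $\eta=|w(\tau)|$. The speed at time $s$ is at most $ae^{\Lambda s}$, so $\ell'\le ame^{\Lambda\tau}$. It suffices to exclude $\eta<am/100$.

Suppose first that $0<\eta<am/100$. On the disc $|w|\le10\eta$ we have $|V-V(0)|\le a/10$, so its diameter perpendicular to $V(0)$ is a transversal. Flowing forward or backward from $w(\tau)$ for a time at most $2\eta/a<\tau$, we reach this diameter without leaving that disc. The orbit of $0$ therefore returns to the transversal at a positive time.

The arc up to the first return, together with a segment of the transversal, bounds a closed topological disc that is forward or backward invariant. If instead $\eta=0$, the closed orbit bounds such a disc. By Brouwer's theorem, applied to the time-$s$ maps as $s\to0$, this disc contains a zero of $V$. It also lies in $|w|\le10\ell$, which is a contradiction. ∎

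### B. A Planar Field with Two Radial Segments

Next, we build a field with bounded derivative that sends each orbit either into a tiny disc or around a much larger arc. Let $(r,\theta)$ be polar coordinates, $J$ the rotation by $\pi/2$, and $w\times u=\langle Jw,u\rangle$. Take
$$0<\delta<1,\qquad 0<\lambda\le e^{-4\pi},\qquad 4\lambda\le R\le\delta/4,\qquad T=6\log(1/\lambda).$$
Choose smooth functions with values in $[0,1]$ as follows.

- The fixed function $a(\theta)$ on the circle is supported in $|\theta|<\pi/4$ and has $a(0)=1$.
- The function $f_+(r)$ equals $1$ on $[2\lambda,R]$ and is supported in $[\lambda,2R]$.
- The function $f_-(r)$ equals $1$ on $[\delta\lambda,R]$ and is supported in $[\delta\lambda/2,2R]$.

We can arrange that $|f_\pm'(r)|\le C/r$. Put $\xi_+=a(\theta)f_+(r)$ and $\xi_-=a(\theta-\pi)f_-(r)$, and define
$$U(w)=(1-\xi_+-\xi_-)Jw+(\xi_+-\xi_-)w.\tag{3}$$
This field is smooth and satisfies $|U|\le r$, $\|DU\|\le C$ and $w\times U\ge0$. It equals $Jw$ for $r\ge2R$. The discs $r\le\delta\lambda$ and $r\le2R$ are forward invariant.

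An orbit makes a *wide turn* when it crosses the sector $\pi/4\le\theta\le3\pi/4$, in which $U=Jw$, at a radius $r\ge R$.

**Lemma 3.** *The orbits of $U$ have the following properties.*

1. *By time $T$, each orbit has entered the disc $r\le\delta\lambda$ or completed a wide turn.*
2. *An orbit starting within distance $\lambda$ of $(0,-3\lambda)$ completes a wide turn by time $T$, and $r$ is nondecreasing until then.*

*Proof.* Away from the origin, $\dot\theta\ge0$ and
$$\dot\theta+\Big|\frac{d}{ds}\log r\Big|=1.$$
The radius changes only in the sectors $|\theta|<\pi/4$ and $|\theta-\pi|<\pi/4$. During one passage through such a sector, $\log r$ is monotone and changes by at most $\log(4R/(\delta\lambda))\le\log(1/\lambda)$. An angular interval of length $4\pi$ involves at most five passages. Hence $\theta$ increases by $4\pi$ within time $4\pi+5\log(1/\lambda)\le T$.

In particular, the orbit traverses $[\pi/4,5\pi/4]$ modulo $2\pi$. At the last instant of this traversal with $\theta=\pi$, we have $r\notin(\delta\lambda,R]$, since from such a point the orbit would continue along the ray. If $r\le\delta\lambda$, item 1 holds. If $r>R$, the preceding crossing of $[\pi/4,3\pi/4]$ was a wide turn.

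In item 2, the orbit starts with $r\ge2\lambda$ and $-3\pi/4<\theta<-\pi/4$. Its radius is nondecreasing until $\theta=3\pi/4$. At the last instant of this passage with $\theta=0$, the same reasoning gives $r\notin[2\lambda,R)$. Thus $r\ge R$, and a wide turn follows. ∎

### C. From Returning Orbits to Barrier Functions

The last lemma is a simple converse barrier theorem; compare [13].

**Lemma 4.** *Let $X$ be smooth and let $K$ be a compact subset of an open set $\mathcal O$. Suppose each trajectory starting on $\partial K$ reaches $\operatorname{Int}K$ before leaving $\mathcal O$. Then there are a smooth function $h$ and a number $M>0$ such that $\{h\ge0\}$ is compact, $K\subseteq\{h\ge0\}\subseteq\mathcal O$, and $Xh>-Mh$ on $\{h\ge0\}$.*

*Proof.* For $p\in\partial K$, take an orbit arc in $\mathcal O$ from $p$ to $\operatorname{Int}K$, of duration $s_1$. If the orbit is periodic, stop within its first period, so that the arc is embedded.

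Enclose the arc in a flow box $N\times(-\eta,s_1+\eta)\subseteq\mathcal O$ with coordinates $(y,s)$, in which $X=\partial_s$ and $p=(0,0)$. Take the box so thin that its part $s\ge s_1$ lies in $\operatorname{Int}K$. Set $f_p=e^s\phi(y)\psi(s)$, where $\phi,\psi\ge0$ are bump functions positive at $0$, and $\psi$ is nondecreasing for $s\le s_1$. Then $f_p(p)>0$, and $Xf_p\ge f_p$ outside $\operatorname{Int}K$.

Add finitely many $f_p$ and a nonnegative function supported in $\operatorname{Int}K$. This gives a function $f$, compactly supported in $\mathcal O$, with $f>0$ on $K$ and $Xf\ge f$ outside $\operatorname{Int}K$. Put $h=f-m$ with $0<m<\min_Kf$. Then $Xh\ge m$ on $\{h=0\}$, and compactness supplies $M$. ∎

## IV. Gain Bounds for CBFs

We begin with general systems, then specialize to transverse systems and finally to dimension three.

### A. Systems without Equilibria

**Proposition 2.** *If $\chi(\mathcal C)\ne0$ and $\|F\|\ge\mu>0$ on $\mathcal C\times\mathcal U$, then $G_\Sigma(\varepsilon)\ge c\mu/\varepsilon$ for all small $\varepsilon$.*

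*Proof.* Let $X$ be an $\varepsilon$-safe closed loop. Lemma 1 gives $q\in S$ with $X_q=a\nu_q$ and $a\ge\mu$. Suppose $G(X)<c\mu/\varepsilon$ with $c$ small. Then $|X-a\nu_q|\le a/2$ on the normal coordinate ball of radius $6\varepsilon$ about $q$. The trajectory from $q$ leaves this ball at a point $x$ with $\langle\nu_q,x\rangle\ge2\varepsilon$. By (1), this contradicts (2). ∎

Example 3 shows that this order is optimal in general.

### B. Transverse Systems

**Theorem 1.** *Let $\Sigma$ be a transverse system of any dimension, and let $\chi(\mathcal C)\ne0$. For all small $\varepsilon$,*
$$G_\Sigma(\varepsilon)\ge\frac c\varepsilon\log\frac1\varepsilon .$$

Assuming that the gain is smaller, we argue in three steps.

1. **Freezing:** where $\nu$ is close to $X_0$, compare the closed loop with a planar flow.
2. **Displacement:** show that this flow moves every point a definite fraction of the length it travels.
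3. **Alignment:** find a point at which the displacement leads outward, by more than $\varepsilon$.

The use of a flow's displacement in place of its vector field follows Krasnosel'skiĭ's translation operator method [9].

*Proof.* A change of metric alters distances and gains near $\mathcal C$ by bounded factors. We may thus assume that $X_0,X_1,X_2$ are orthonormal. For $q\in S$ and $w\in\mathbb R^2$, write
$$\hat w=w^1X_1|_q+w^2X_2|_q,\qquad b_q=(\langle\nu_q,X_1\rangle,\langle\nu_q,X_2\rangle),\qquad\sigma(q)=\|\nu_q-X_0|_q\|.$$
Note that $|b_q|\le\sigma(q)$.

The controller of a closed loop $X$ is $\kappa^i=\langle X,X_i\rangle$. Hence there is a constant $\Lambda$ such that $\kappa$, in normal coordinates about $q$, and the map $w\mapsto\kappa(\Pi(\exp_q\hat w))$ are both $\Lambda G(X)$-Lipschitz on balls of a fixed radius. Set
$$\rho=\varepsilon^{3/10},\qquad\ell=\varepsilon^{3/5},\qquad E=\varepsilon^{-1/20},\qquad T=\frac{\log E}{\Lambda},\qquad\lambda=\frac{4\varepsilon}{T}.$$
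Suppose that $X$ satisfies (2) and $G(X)\le1/\lambda$. We derive a contradiction for small $\varepsilon$.

Put $v=\lambda\kappa$, and define the $\Lambda$-Lipschitz planar field
$$V_q(w)=v(\Pi(\exp_q\hat w)).$$
Let $w_q$ be its integral curve from $0$. Stop this curve at time $T$ or upon reaching length $\ell$, whichever comes first. Denote the stopping time by $\tau(q)$ and the endpoint by $W(q)$.

*Step 1.* We claim that
$$\langle b_q,W(q)\rangle+\lambda\tau(q)\le2\varepsilon\qquad\text{whenever }\sigma(q)\le3\rho.\tag{4}$$
Work in normal coordinates at $q$, and let $x(s)$ be the trajectory of $\lambda X$ from $q$. Define
$$y(s)=\int_0^sv(x),\qquad g(s)=\int_0^s|v(x)-\dot w_q|,$$
so that $|y-w_q|\le g$. As long as $s\le\tau(q)$ and $g(s)\le\ell$, the curve $x$ has length at most $2\ell+4\varepsilon\le3\ell$. Since $X_i|_x=X_i|_q+O(|x|)$, we obtain
$$x(s)=\hat y(s)+\lambda sX_0|_q+O(\ell^2).\tag{5}$$
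By (1), the projection $\Pi$ moves $\hat w_q(s)$ by $O(\rho\ell)$. Since $\varepsilon,\ell^2\le\rho\ell$, it follows that
$$\dot g\le\Lambda|x-\Pi(\hat w_q)|\le\Lambda\big(g+O(\rho\ell)\big).$$
Grönwall's inequality gives $g=O(\rho\ell E)=o(\ell)$, so these estimates persist up to time $\tau(q)$. Combining (1), (2) and (5),
$$\varepsilon\ge d\big(x(\tau(q))\big)=\langle b_q,W(q)\rangle+\lambda\tau(q)+O(\rho^2\ell E+\rho\varepsilon+\ell^2).$$
The error is $O(\varepsilon^{23/20})$, which proves (4).

*Step 2.* If $\sigma(q)\le3\rho$, then $v(q)\neq0$. Otherwise $W(q)=0$ and $\tau(q)=T$, contrary to (4).

Now let $\sigma(q)\le2\rho$. For $|w|\le10\ell$, we have
$$\sigma(\Pi(\exp_q\hat w))\le2\rho+O(\ell)\le3\rho.$$
Thus $V_q$ has no zeros on this disc. The length of $w_q$ is then strictly increasing in time, so $\tau$ and $W$ are continuous on $\{\sigma\le2\rho\}$. On this set, Lemma 2 gives
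$$W(q)\ne0,\qquad\text{and}\qquad|W(q)|\ge\frac{\ell}{100E}\quad\text{if }\tau(q)<T.\tag{6}$$

*Step 3.* Choose a continuous $\psi:S\to[0,1]$ equal to $1$ on $\{\sigma\le\rho\}$ and to $0$ on $\{\sigma\ge2\rho\}$. Define the continuous map
$$Y=\psi\,\frac{W}{|W|}-(1-\psi)\,b:\ S\to\mathbb R^2,$$
and extend it continuously to $\mathcal C$. The field $X_0+Y^1X_1+Y^2X_2$ has no zeros. By Lemma 1, there are $q\in S$ and $a>0$ with
$$\nu_q=a(X_0+Y^1X_1+Y^2X_2)|_q.$$
In particular, $b_q=aY(q)$ and $a^2+|b_q|^2=1$.

If $\psi(q)=0$, then $b_q=-ab_q$. This gives $b_q=0$ and $\sigma(q)=0$, contradicting $\psi(q)=0$. If $\psi(q)=1$, then $|b_q|=a=1/\sqrt2$, contradicting $|b_q|\le\sigma(q)<2\rho$.

Hence $0<\psi(q)<1$. It follows that $\rho<\sigma(q)<2\rho$ and that $W(q)$ is a positive multiple of $b_q$. Moreover,
$$\sigma(q)^2=(1-a)^2+|b_q|^2\le2|b_q|^2,$$
so $|b_q|\ge\rho/2$. Inequality (4) now yields
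$$\tfrac12\rho|W(q)|+\lambda\tau(q)\le2\varepsilon .$$
This forces $\tau(q)<T$. By (6), the first term is then at least $\rho\ell/(200E)=\varepsilon^{19/20}/200$, which exceeds $2\varepsilon$ for small $\varepsilon$. The contradiction shows that $G(X)>1/\lambda=\log(1/\varepsilon)/(80\Lambda\varepsilon)$. ∎

**Remark 1.** The proof uses only the Lipschitz constant of $\kappa$ near $S$. The lower bound therefore holds for that constant, however large the inputs are allowed to be.

### C. Dimension Three: Negative Euler Characteristic

The next result uses the classical fact, familiar from the Thurston norm [11], that a surface of higher genus is not homologous within its collar to a union of tori.

**Theorem 2.** *Let $\Sigma$ be a transverse system with $n=3$, and let $\chi(\mathcal C)<0$. For every $\varepsilon<\varepsilon_0$, no continuous closed loop is $\varepsilon$-safe.*

*Proof.* Suppose that $X$ is $\varepsilon$-safe, with domain $\mathcal C'$. Adding a small inward-pointing field gives a field $X'$ transverse to both $\partial\mathcal C'$ and $D$. Along $\partial\mathcal C'$,
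$$T\partial\mathcal C'\cong T\mathcal M/\mathbb RX'\cong D,$$
and $D$ is trivial. Every component of $\partial\mathcal C'$ is therefore a torus.

The frame $X_0,X_1,X_2$ orients $\mathcal M$, and $\chi(S)=2\chi(\mathcal C)<0$. Hence some component $S_0$ of $S$ has genus at least two. The part of $\mathcal C'$ in the collar of $S_0$ is a compact oriented manifold bounded by $S_0\times\{-\varepsilon_0\}$ and some of the tori. So $\Pi$ maps one of these tori to $S_0$ with nonzero degree. By Poincaré duality, such a map is injective on $H^1(\,\cdot\,;\mathbb R)$. This is impossible, since $\dim H^1(S_0;\mathbb R)\ge4$. ∎

### D. Dimension Three: Elliptic Poles

**Theorem 3.** *Let $\Sigma$ be a transverse system with $n=3$, and suppose every pole of $\mathcal C$ is elliptic. For all small $\varepsilon$, there are a strict CBF $h$ with $\mathcal C\subseteq\{h\ge0\}\subseteq\mathcal C_\varepsilon$ and a smooth closed loop $X$ that satisfies the strict CBF inequality and*
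$$G(X)\le\frac C\varepsilon\log\frac1\varepsilon .$$
*If also $\chi(\mathcal C)\ne0$, then $G_\Sigma(\varepsilon)=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$.*

Near a pole, the controller collects the escaping states in a thin tube and lets them rise with the drift. At a set height it releases them into a wide turn, and the bracket $[X_1,X_2]$ brings them back down. Trapping orbits without creating zeros recalls Wilson's plugs [12]. Here it must be done within the input constraints and at the optimal gain.

*Proof.* For small $\lambda>0$, we construct a smooth section $Y$ of $D$ whose $C^1$ norm is bounded independently of $\lambda$. The closed loop will be $X=X_0+Y/\lambda$. We study the slowed field $\lambda X=\lambda X_0+Y$.

*Step 1: coordinates.* The poles form a closed set, and each is isolated because $\det B\ne0$. So there are finitely many, and we treat each separately.

Near a pole, choose coordinates $(w,t)\in\mathbb R^2\times\mathbb R$ centered there, with $X_0=\partial_t$ and $\mathcal C=\{t\le0\}$. Each $u\in\mathbb R^2$ lifts to a unique vector $(u,\beta_{(w,t)}u)\in D$. With $r=|w|$, Taylor's theorem gives
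$$\beta_{(w,t)}u=\langle Aw,u\rangle-k\,w\times u+O\big((r^2+|t|)|u|\big),\tag{7}$$
where $A$ is symmetric. Ellipticity says that $k\ne0$ and $\det A+k^2>0$. After a reflection, $k>0$.

An area-preserving linear change makes $A=\operatorname{diag}(a_1,a_2)$, with $|a_1|=|a_2|$ if $\det A\ne0$, and with $|a_1|,|a_2|<k$ if $\det A=0$. In every case $|a_1-a_2|<2k$, so
$$\langle Aw,Jw\rangle-kr^2\le-cr^2.\tag{8}$$
Define the corrected height $z=t-\frac12\langle Aw,w\rangle$. When $Y$ is the lift of $u$, the slowed dynamics are
$$\dot w=u,\qquad\dot z=\lambda-k\,w\times u+O\big((r^2+|t|)|u|\big).\tag{9}$$

*Step 2: the controller near a pole.* Fix a diffeomorphism $\Psi$ of the plane, compactly supported in $r<4$, with $\Psi(0,-3)=0$. Put $C_0=4\sup\|D\Psi\|$. Fix $\delta\in(0,1)$ so small that $(1+2C_0)\delta<4$ and $\Psi^{-1}$ maps the disc $r\le(1+2C_0)\delta$ into the unit disc about $(0,-3)$. Set
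$$T=6\log(1/\lambda),\qquad R^2=6\lambda T/k,\qquad H=(5\|A\|+1)R^2,\qquad H_1=H+2\lambda T.$$
As $\lambda\to0$, we have $\lambda=o(R^2)$ and $R^3=o(\lambda)$.

Let $U$ be the field (3), and let $U'$ be its pushforward by $\Psi_\lambda(w)=\lambda\Psi(w/\lambda)$. The two fields agree for $r\ge4\lambda$, and both have norm at most $C_0\lambda$ for $r\le4\lambda$. Since $\|D^2\Psi_\lambda\|=O(1/\lambda)$ and $|U|\le4\lambda$ on the support of $\Psi_\lambda$, we also have $\|DU'\|=O(1)$.

Choose a smooth $\gamma:\mathbb R\to[0,1]$ with $\gamma=0$ below $H_1$, $\gamma=1$ above $H_1+\delta\lambda$, and $|\gamma'|\le2/(\delta\lambda)$. Define
$$u(w,t)=(1-\gamma(z))U(w)+\gamma(z)U'(w).$$
Its derivative is $O(1)$, because $|\gamma'|\,|U'-U|=O(1)$. It equals $Jw$ for $r\ge2R$.

*Step 3: the global controller.* By (7) and (8), the lift of $Jw$ points strictly inward on a punctured neighborhood of the pole in $S$. Patch these lifts with $-\sum_{i=1}^2(X_id)X_i$ by a fixed partition of unity. The result is a smooth section $Y^0$ of $D$ that equals the lift of $Jw$ near each pole and points strictly inward at every point of $S$ where $D\ne TS$.

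At each pole, add to $Y^0$ the lift of $u-Jw$, multiplied by a fixed cutoff in $t$ equal to $1$ near $t=0$. This defines $Y$, with bounded $C^1$ norm.

For small $\lambda$, the field $\lambda X_0+Y$ points strictly inward along $S$ outside the discs $r<2R$. In a fixed neighborhood of each pole, this follows from $\dot t\le\lambda-cr^2/2$. Outside these neighborhoods, the points of $S$ where $X_0$ is not strictly inward form a compact set on which $Y^0$ is strictly inward. At the remaining points, $X_0$ is strictly inward and $Y^0$ is inward or tangent.

*Step 4: returning orbits.* For each pole $p$, define
$$K_p=\{r\le3R,\ t\ge0,\ z\le H\},\qquad N_p=\{r\le3R,\ t\ge0,\ z\le H+5\lambda T\},$$
and let $K=\mathcal C\cup\bigcup_pK_p$. We show that every trajectory from $\partial K$ reaches $\operatorname{Int}K$ without leaving $\mathcal C\cup\bigcup_pN_p$.

On $N_p$ we have $t=O(R^2)$, so the error in (9) is $O(R^3)=o(\lambda)$. Also $w\times u\ge0$ for $r\ge4\lambda$, while $w\times u=O(\lambda^2)$ for $r\le4\lambda$. Thus, on $N_p$,
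$$\dot z\le\tfrac32\lambda-k\,w\times u\le2\lambda,\qquad\text{and}\qquad\dot z\ge\tfrac12\lambda\quad\text{if }r\le4\lambda.\tag{10}$$
In particular, a wide turn lowers $z$ by at least $kR^2=6\lambda T$ relative to the bound $\dot z\le2\lambda$.

A trajectory starting on $S$ outside every $K_p$ enters $\operatorname{Int}\mathcal C$ at once, by Step 3. A trajectory starting in $K_p$ with $r\ge2R$ has constant $r$. By (7), (8) and (10), both $t$ and $z$ decrease at a definite rate until it enters $\operatorname{Int}\mathcal C$.

The remaining points of $\partial K$ have $r<2R$ and $z=H$. Their trajectories keep $r\le2R$, and have $t>0$ as long as $z\ge H$. It suffices to show that $z$ falls below $H$ before exceeding $H+5\lambda T$. We follow such a trajectory for as long as $z\ge H$.

*Collection.* During the first $T$ units of time, $z\le H_1$ by (10), so $u=U$. If a wide turn is completed, then $z\le H+2\lambda T-6\lambda T<H$, and we are done. Otherwise, by Lemma 3(1), the trajectory enters $r\le\delta\lambda$. It stays there and rises until $z=H_1$.

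*Switch.* By (10), the height then reaches $H_1+\delta\lambda$ within time $2\delta$. Throughout this interval, $r\le(1+2C_0)\delta\lambda<4\lambda$. At its end, $\Psi_\lambda^{-1}(w)$ lies within distance $\lambda$ of $(0,-3\lambda)$. Let $\tilde w$ be the $U$-orbit of this point, to which Lemma 3(2) applies.

*Release.* We have $w=\Psi_\lambda(\tilde w)$ until $\tilde w$ completes its wide turn. Indeed, while $|\tilde w|\le4\lambda$, we have $r\le4\lambda$, so $z$ increases and $u=U'$. Once $|\tilde w|\ge4\lambda$, this inequality persists, and $u=U=U'$ regardless of $z$. The trajectory therefore completes a wide turn within a further time $T$. Meanwhile,
$$z\le H_1+\delta\lambda+2\lambda T<H+5\lambda T.$$
The turn brings $z$ below $H+5\lambda T-6\lambda T<H$, as required.

*Step 5: the barrier function.* On each $N_p$ we have $d=O(R^2)=O(\lambda\log(1/\lambda))$. Take $\lambda=c\,\varepsilon/\log(1/\varepsilon)$ with $c$ so small that every $N_p$ lies in $\mathcal O=\{d<\varepsilon\}$. Lemma 4, applied to $X=X_0+Y/\lambda$, gives a strict CBF with $\alpha(h)=Mh$. Finally, $G(X)=O(1/\lambda)$, and Theorem 1 gives the last assertion. ∎

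### E. Examples

**Example 1.** Consider the nonholonomic integrator with a vertical drift $\mu>0$,
$$\dot x^1=u^1,\qquad\dot x^2=u^2,\qquad\dot x^3=x^2u^1-x^1u^2+\mu,$$
and let $\mathcal C$ be any smooth convex body. At a pole, the symmetric part of $B$ is $\operatorname{Hess}d(X_i,X_j)$, which is positive semidefinite. The skew part has off-diagonal entries $\pm\partial_3d\ne0$. Hence every pole is elliptic. Since $\chi(\mathcal C)=1$, Theorem 3 and a rescaling of time give
$$G_\Sigma(\varepsilon)=\Theta\Big(\frac\mu\varepsilon\log\frac1\varepsilon\Big).$$
For a solid body of genus two, $\chi(\mathcal C)=-1$, and Theorem 2 applies instead.

**Example 2.** Consider the perturbed satellite of [1, Sec. IV-D],
$$\dot Q=Q(u^1\hat e_1+u^2\hat e_2+\mu\hat e_3),\qquad Q\in SO(3),$$
where $\mu>0$ and $\hat e_i$ is the matrix of the cross product with $e_i$. Let $\mathcal C$ be the ball of rotations by angles at most $\vartheta\in(0,\pi)$. Its boundary is a level set of $\operatorname{tr}Q$, tangent to $D$ only at the two rotations about $e_3$. At these points,
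$$(X_iX_j\operatorname{tr}Q)_{i,j\le2}=(Q_{ij}-\delta_{ij}\operatorname{tr}Q)_{i,j\le2}=-(1+\cos\vartheta)I\pm(\sin\vartheta)J.$$
The pole is elliptic, so the optimal gain again has order $\mu\varepsilon^{-1}\log(1/\varepsilon)$.

**Example 3.** The logarithm cannot be added to Proposition 2. Take $\dot x=u$ on $\mathbb R^3$ with $|u|=1$, and let $\mathcal C$ be a unit ball.

Let $\mathcal H$ be the half-space $\{x^3\le1\}$ with a handle smoothly attached inside $|x|<2$. Its part in $|x|\le3$ is a solid torus. By Hopf's theorem, an inward field along the boundary of a compact connected manifold with $\chi=0$ extends without zeros [14, Ch. 5]. So this solid torus carries a smooth unit field $Y$ that points inward along $\partial\mathcal H$ and equals $-x/|x|$ near $|x|=3$.

Every map from a solid torus to $\mathbb S^2$ is null-homotopic, so $Y$ extends to a smooth unit field on $|x|\le3$. Extend it further by $Y(x)=Y(3x/|x|)$. The result is globally Lipschitz and equals $-x/|x|$ on $\mathcal H\cap\{|x|\ge3\}$.

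Translate coordinates so that the top of $\mathcal C$ is $(0,0,\varepsilon)$. The field $Y(x/\varepsilon)$ points strictly inward on both faces of $\varepsilon\mathcal H\cap\mathcal C_{4\varepsilon}$. Rounding the corner shows that it is $4\varepsilon$-safe, and its gain is $O(1/\varepsilon)$. Thus $G_\Sigma(\varepsilon)=\Theta(1/\varepsilon)$.

### F. Comparison with the Exact Obstruction

In every row of Table I, the test of [1] gives the same verdict: $\mathcal C$ itself admits no continuous safe closed loop. A tolerance separates the cases.

**Table I.** The cost of a small tolerance $\varepsilon$.

| System | Safe set | $G_\Sigma(\varepsilon)$ |
|---|---|---|
| Speed bounded below | $\chi\ne0$ | $\Omega(\varepsilon^{-1})$, attained in Example 3 |
| Transverse, any $n$ | $\chi\ne0$ | $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ |
| Transverse, $n=3$ | $\chi>0$, all poles elliptic | $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ |
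| Transverse, $n=3$ | $\chi<0$ | no continuous $\varepsilon$-safe closed loop |

For three-dimensional transverse systems, the obstruction thus extends to all small enlargements when $\chi<0$. No such extension holds in general when $\chi>0$. In that case Theorem 1 replaces it, and its order cannot be improved.

## V. Conclusion

For two-input transverse systems, a nonzero Euler characteristic forces a gain of order at least $\varepsilon^{-1}\log(1/\varepsilon)$ for safety within a tolerance $\varepsilon$. In dimension three, this order is exact when all poles are elliptic, while a negative Euler characteristic excludes all sufficiently small enlargements.

Three questions remain open. The logarithmic lower bound relies on planar dynamics, and we do not know whether it holds with more inputs. We have not determined the optimal gain for spherical boundaries with non-elliptic poles. Finally, the controller of Theorem 3 is designed for one given drift. The lower bound also applies to a controller that must tolerate every disturbance of a given size, but we have no matching construction for that problem.
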